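# The Price of Constant Momentum under a Gradient Aiming Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $\mu$-Polyak–Łojasiewicz functions satisfying an aiming condition with constant $a$, Nesterov's ODE is known to converge at the rate $a(\mu_0/L_0)^{1/4}\sqrt\mu$, where $\mu_0$ and $L_0$ are lower and upper quadratic growth constants. We ask whether the fourth root is needed, and show that it is the cost of keeping the friction constant. For a fixed, sufficiently small $a$, no constant friction improves the order of this rate. A periodic friction, chosen in advance, achieves the order $a\sqrt\mu/\log(L_0/\mu_0)$, and no friction schedule removes the logarithm. The improvement extends to the continuized Nesterov algorithm, whose dependence on $\kappa=L/\mu$ drops from $\kappa^{3/4}$ to $\sqrt\kappa\log\kappa$.

## 1 Introduction

Momentum accelerates gradient descent on smooth strongly convex functions. On the larger class of smooth Polyak–Łojasiewicz (PL) functions, gradient descent is already optimal [17]. To recover acceleration without convexity, Hermant [8] combines the PL inequality with the *aiming condition*
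$$\langle\nabla f(x),x-x^*\rangle\ge a\|\nabla f(x)\|\,\|x-x^*\|.$$
If also $\frac{\mu_0}{2}\|x-x^*\|^2\le f(x)-f^*\le\frac{L_0}{2}\|x-x^*\|^2$, then Nesterov's ODE with suitable constant parameters converges at the rate
$$a\,(\mu_0/L_0)^{1/4}\sqrt\mu ,\tag{1}$$
and the associated algorithm has this rate divided by $\sqrt L$ [8, Theorem 5.3].

The fourth root has no counterpart in the strongly convex theory, and it can be expensive. With the default values $\mu_0=\mu$ and $L_0=L$, it changes the iteration count from $\sqrt{L/\mu}$ to $(L/\mu)^{3/4}$. It enters through a reduction to strong quasar-convexity, so it could be an artifact of the proof, a limitation of constant parameters, or a limitation of momentum itself. We show that it is the second.

### 1.1 Contributions

**(1.)** In Section 3, we let the friction increase geometrically from $\sqrt{\mu_0}$ to $\sqrt{L_0}$, and repeat. This replaces the fourth root in (1) by $1/(1+\log(L_0/\mu_0))$. The result holds for the ODE and for the continuized algorithm, including with stochastic gradients. It needs only a one-parameter inequality that is weaker than PL with aiming.

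**(2.)** In Section 4, we construct smooth hard functions for an arbitrary friction schedule of the ODE. They show that (1) is optimal among constant frictions and that the new rate is optimal among all schedules. The bounds match for each fixed $a$ below a numerical threshold. Under the one-parameter inequality, they match in all parameters.

### 1.2 Related Work on Schedules and Lower Bounds

The closest work is [8], which builds on acceleration for quasar-convex functions [9, 16] and on the continuized method [4]. The two energies that we use are standard in this literature. Cyclical momentum is a known training heuristic [15], and cyclical step-sizes help on quadratics with a spectral gap [6]. Scanning an unknown constant on a logarithmic grid is classical for restart schemes [13]. Our schedule does not compare the outcomes of different runs.

Prescribing a trajectory and then interpolating a function has been used to obtain lower bounds for constant momentum on strongly convex functions [7, 12]. Here the friction varies in time, and the interpolation must preserve the aiming condition. For this we adapt the Lasry–Lions approach to $C^{1,1}$ extension [11, 2, 3].

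The aiming constant also appears as a condition number for normalized gradient steps in the work of Shor and Goffin [14, 5]; see [10] for a non-convex version. We compare with these methods in Section 3.

## 2 Background

Throughout, $f:\mathbb R^d\to\mathbb R$ has a unique minimizer $x^*$, and $f^*=f(x^*)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide numerical constants only.

### 2.1 Algorithms and Equations

**Nesterov's ODE.** We study
$$\dot x_t=v_t-\gamma\nabla f(x_t),\qquad \dot v_t=-c_tv_t-\nabla f(x_t),\qquad v_0=0,\tag{NMO}$$
and call $c_t$ the *friction*. For a constant $\eta>0$, the substitution $z_t=x_t+v_t/\eta$ gives the form used in [8], with $\gamma'=\gamma+1/\eta$ and $\eta'_t=c_t-\eta$. The unit coefficient of $\nabla f$ in the second equation fixes the time scale. Without such a normalization, rescaling time would produce any rate.

We fix $\gamma\in[0,1/\sqrt L]$. A *schedule* is an $L$-Lipschitz function $c:\mathbb R_+\to[0,\sqrt L]$. These ranges come from the algorithm, in which one iteration lasts about $1/\sqrt L$. They say that the step-size is at most $1/L$, and that the momentum coefficient $1-c_t/\sqrt L$ lies in $[0,1]$ and may cross this whole interval in one iteration. We write
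$$\beta_t=1+\gamma c_t\in[1,2].$$

**Continuized algorithm.** Following [4], let $0=T_0<T_1<\cdots$ have independent exponential increments of mean $h$. Between these times, $\dot x_t=v_t$ and $\dot v_t=-c_tv_t$. At each $T_k$ with $k\ge1$, we draw a fresh estimate $g_k$ of the gradient at the current point and set
$$x_{T_k}=x_{T_k^-}-\gamma h\,g_k,\qquad v_{T_k}=v_{T_k^-}-h\,g_k.\tag{NM}$$
The motion between jumps is linear, so this is a Nesterov iteration whose coefficients are drawn independently of $f$. We assume that $g_k$ is conditionally unbiased, with conditional second moment at most $\rho\|\nabla f(x_{T_k^-})\|^2$. Exact gradients correspond to $\rho=1$.

### 2.2 Function Classes and Worst-Case Rates

Fix $0<\mu_0\le L_0\le L$. Let $\mathcal S$ be the set of functions, in any dimension, that have an $L$-Lipschitz gradient and satisfy
$$\tfrac{\mu_0}{2}\|x-x^*\|^2\le f(x)-f^*\le\tfrac{L_0}{2}\|x-x^*\|^2.$$
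We write $\mathrm{PL}^\mu$ for the functions with $\|\nabla f\|^2\ge2\mu(f-f^*)$, and $\mathrm{AC}^a$ for those satisfying the aiming condition everywhere.

**Definition 2.1.** For $b>0$, the class $\mathrm{RPL}^b$ consists of the functions satisfying the *radial PL inequality*
$$\langle\nabla f(x),x-x^*\rangle\ge b\sqrt{2(f(x)-f^*)}\,\|x-x^*\|\qquad\text{for all }x.$$

This inequality is an intermediate step in [8, Lemma 4.3], and coupling the two constants in this way is suggested in [8, Section 5.3]. We have
$$\mathrm{PL}^\mu\cap\mathrm{AC}^a\subset\mathrm{RPL}^{a\sqrt\mu}.$$
By the arithmetic–geometric mean inequality, every $(\tau,\mu)$-strongly quasar-convex function belongs to $\mathrm{RPL}^{\tau\sqrt\mu}$. Integration along rays shows that $\mathrm{RPL}^b$ implies quadratic growth with constant $b^2$. We may therefore assume $b^2\le\mu_0$, and similarly $\mu\le\mu_0$.

**Definition 2.2.** A schedule *achieves the rate* $\Lambda$ on a class $\mathcal F$ if there is a constant $K$ such that the solutions of (NMO) satisfy
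$$f(x_t)-f^*\le Ke^{-\Lambda t}(f(x_0)-f^*)$$
for all $f\in\mathcal F$, all $x_0$ and all $t\ge0$. We denote by $\Lambda_{\rm all}(\mathcal F)$ the supremum of the rates achieved by schedules, and by $\Lambda_{\rm const}(\mathcal F)$ the same supremum for constant schedules.

## 3 Acceleration with a Sweeping Friction

Define
$$S_1=\frac{42}{b}\log\frac{L_0}{\mu_0},\qquad S_2=S_1+\frac{200}{b},\qquad S_3=S_2+\frac1b .$$
The *sweep* is the $S_3$-periodic schedule given by
$$c_t=\min\{\sqrt{\mu_0}\,e^{bt/84},\sqrt{L_0}\}\qquad\text{on }[0,S_2],$$
which returns linearly to $\sqrt{\mu_0}$ on $[S_2,S_3]$.

**Theorem 3.1.** *Let $f\in\mathrm{RPL}^b\cap\mathcal S$, and let $c$ be the sweep.*

*(i) The solution of (NMO) satisfies*
$$f(x_t)-f^*\le3^{-\lfloor t/S_3\rfloor}(f(x_0)-f^*).$$

*(ii) The same bound holds in expectation for (NM) with $\gamma=1/\sqrt L$ and $h=\gamma/(2\rho)$. Hence an expected relative error $\varepsilon_0\le1/2$ is reached with an expected number of gradient evaluations*
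$$O\Big(\frac{\rho\sqrt L}{b}\Big(1+\log\frac{L_0}{\mu_0}\Big)\log\frac1{\varepsilon_0}\Big).$$

The proof is in Appendix A. The friction suited to a point $x$ is of order $\sqrt{f(x)-f^*}/\|x-x^*\|$, an unknown and moving value between the two ends of the sweep. Mechanical energy does not increase under any friction, so an unsuitable friction costs only time. We show that the sweep cannot be completed unless this energy drops by a constant factor.

**Comparison of convergence rates.** On $\mathrm{PL}^\mu\cap\mathrm{AC}^a\cap\mathcal S$, the bound for momentum now improves on the rate $\mu/L$ of gradient descent as soon as
$$a\gtrsim\big(1+\log(L_0/\mu_0)\big)\sqrt{\mu/L}.$$
The corresponding threshold in [8] is $(L_0/\mu_0)^{1/4}\sqrt{\mu/L}$.

Methods that adapt to the gradient norm behave differently. With exact gradients, normalized steps have a rate of order $a^2$ [5, 10], and $\max\{a^2,\mu/L\}\ge a\sqrt{\mu/L}$. On this class, Theorem 3.1 therefore improves what is known about momentum, but not the oracle complexity.

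On the smooth functions of $\mathrm{RPL}^b$, it improves both. With $\kappa=L/b^2$, normalized steps guarantee only a dependence of order $\kappa$, and the argument of [8] gives $\kappa^{3/4}$, the best previous bound we know. Theorem 3.1 gives $\sqrt\kappa\,(1+\log\kappa)$. This is optimal among first-order methods up to the logarithm, since the class contains the $b^2$-strongly convex functions.

## 4 Lower Bounds for Constant and Time-Varying Friction

### 4.1 A Hard Function at Each Growth Scale

Given a schedule and $\lambda>0$, define the *mobility*
$$m_t=\int_t^\infty\exp\Big(-\int_t^{t'}(c_r+\sqrt\lambda)\,dr\Big)dt'.\tag{2}$$
It is the distance covered by a particle launched at time $t$ with unit speed under the friction $c+\sqrt\lambda$.

**Proposition 4.1.** *There are numerical constants $\varepsilon\in(0,1)$ and $A\ge1$ with the following property. Let $c$ be a schedule, let $T,\mu,q>0$, and put $\lambda=eA\sqrt{\mu q}$. Assume $\lambda\le\varepsilon^2q$ and $q\le\varepsilon^8L$. Then there is a function $f\in\mathrm{PL}^\mu\cap\mathrm{AC}^{1/(2A)}$, with an $L$-Lipschitz gradient and*
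$$e^{-2}q\|x\|^2\le2f(x)\le e^2q\|x\|^2,$$
*and there is a point $x_0\neq0$ from which the solution of (NMO) satisfies*
$$\log\frac{f(x_0)}{f(x_T)}\lesssim1+\lambda\int_0^T\min\Big\{m_t,\frac1{qm_t}\Big\}dt.\tag{3}$$

The proof is in Appendix C.

**Idea of the construction.** Consider, informally, a constant friction $c\ge\sqrt\lambda$. At radius one we have $f\approx q$, and the PL inequality permits a force as weak as $\lambda$. This force needs a time $c/\lambda$ to move the particle appreciably inward.

The particle then meets a small cliff, of height $c^2$, which throws it sideways in an unused direction. It coasts outward and recovers the radius that it had lost, although the force keeps aiming toward the minimizer. Each cycle consumes a fraction $c^2/q$ of the objective, which gives the rate $c\lambda/q$. When $c^2>q$, this cliff is too expensive, and the rate is that of the slow inward motion, $\lambda/c$. These are the two terms in (3).

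### 4.2 No Schedule Is Fast at All Scales

The integral term in (3) equals $eA\sqrt\mu\int_0^T\Psi_t(q)\,dt$, where
$$\Psi_t(q)=\min\Big\{\sqrt q\,m_t,\frac1{\sqrt q\,m_t}\Big\}.$$
Here $m_t$ depends on $q$ through $\lambda$. At each instant, a schedule has a bounded amount of speed to share among the growth scales.

**Lemma 4.2.** *For every schedule and every $t$, we have $\int_0^\infty\Psi_t(q)\,\frac{dq}q\le8$.*

*Proof.* A change of variables in (2) gives
$$\sqrt\lambda\,m_t=\int_0^\infty e^{-y}\exp\Big(-\int_t^{t+y/\sqrt\lambda}c_r\,dr\Big)dy,$$
which is positive, continuous and nondecreasing in $\lambda$. Since $\sqrt{q/\lambda}$ is proportional to $q^{1/4}$, the function $q^{-1/4}\cdot\sqrt q\,m_t$ is nondecreasing in $q$. Thus $\sqrt q\,m_t=1$ at a unique point $q_1$, and $\Psi_t(q)\le\min\{q/q_1,q_1/q\}^{1/4}$. The integral of this bound is $8$. ∎

### 4.3 Optimal Rates

**Theorem 4.3.** *There are numerical constants $a_0\in(0,1)$ and $C_0>1$ such that the following holds whenever $C_0\mu_0\le L_0\le L$ and $0\le\gamma\le1/\sqrt L$.*

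*(i) For $\mathcal F=\mathrm{PL}^\mu\cap\mathrm{AC}^a\cap\mathcal S$, with $\mu\le\mu_0$ and $a\le a_0$,*
$$a\sqrt\mu\Big(\frac{\mu_0}{L_0}\Big)^{1/4}\lesssim\Lambda_{\rm const}(\mathcal F)\lesssim\sqrt\mu\Big(\frac{\mu_0}{L_0}\Big)^{1/4},$$
$$\frac{a\sqrt\mu}{\log(L_0/\mu_0)}\lesssim\Lambda_{\rm all}(\mathcal F)\lesssim\frac{\sqrt\mu}{\log(L_0/\mu_0)}.$$

*(ii) For $\mathcal F=\mathrm{RPL}^b\cap\mathcal S$, with $b^2\le\mu_0$,*
$$\Lambda_{\rm const}(\mathcal F)\asymp b\Big(\frac{\mu_0}{L_0}\Big)^{1/4},\qquad\Lambda_{\rm all}(\mathcal F)\asymp\frac b{\log(L_0/\mu_0)}.$$

*Proof.* Theorem 3.1 achieves the rates claimed for $\Lambda_{\rm all}$. The rates claimed for $\Lambda_{\rm const}$ are those of [8], and Appendix A recovers them in our normalization. It remains to show that no better rates are possible.

Put $a_0=1/(2A)$. In case (ii), put $\mu=(b/a_0)^2$, so that $\mathrm{PL}^\mu\cap\mathrm{AC}^{a_0}\subset\mathrm{RPL}^b$. In both cases $\mu\le\mu_0/a_0^2$. For a large numerical constant $C_1$, every
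$$q\in J:=[C_1\mu_0,L_0/C_1]$$
satisfies the assumptions of Proposition 4.1, and the resulting function belongs to $\mathcal F$. Take $C_0=C_1^4$. If a schedule achieves $\Lambda$ with constant $K$, then for all $T>0$ and $q\in J$,
$$\Lambda T\le\log K+O\Big(1+\sqrt\mu\int_0^T\Psi_t(q)\,dt\Big).\tag{4}$$

**Arbitrary schedules.** Average (4) over $J$ against $dq/q$. This measure has mass at least $\frac12\log(L_0/\mu_0)$. Apply Lemma 4.2, divide by $T$, and let $T\to\infty$.

**Constant schedules.** Here $m_t=1/(c+\sqrt\lambda)$. If $c\le(\mu_0L_0)^{1/4}$, choose $q=L_0/C_1$. Then $\sqrt\lambda\lesssim(\mu_0L_0)^{1/4}$, so
$$\Psi_t(q)\le(c+\sqrt\lambda)/\sqrt q\lesssim(\mu_0/L_0)^{1/4}.$$
Otherwise choose $q=C_1\mu_0$, which gives $\Psi_t(q)\le\sqrt q/c\lesssim(\mu_0/L_0)^{1/4}$. In both cases, divide (4) by $T$ and let $T\to\infty$. ∎

## 5 Discussion

For $\mu_0=\mu$, $L_0=L$ and fixed $a\le a_0$, the best schedule beats the best constant friction by a factor of order $\kappa^{1/4}/\log\kappa$, where $\kappa=L/\mu$. There is no such gap for strongly convex functions, on which constant momentum already has the optimal order.

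The lower bounds are worst-case statements over a class. The constants $\mu_0$ and $L_0$ are bounds known to the method, the hard function depends on the schedule, and its dimension grows with the horizon. They are proved for the ODE only, and we do not prove their analogue for the random iterates of (NM). For $\mathrm{PL}^\mu\cap\mathrm{AC}^a$, we also leave open the exact dependence on $a$ as $a\to0$, and the range $a>a_0$.

## Appendix A. Proof of Theorem 3.1

Assume $x^*=0$ and $f^*=0$. Define
$$E=f(x)+\tfrac12\|v\|^2,\qquad V=f(x)+\frac{\|v+cx\|^2}{2\beta},\qquad W=E+V,$$
and abbreviate
$$F=\sqrt{2f(x)},\qquad P=c\|x\|,\qquad w=\|v\|,\qquad Q=FP+w^2.$$
Cauchy–Schwarz gives $P^2\le(1+\beta)(w^2+\|v+cx\|^2/\beta)$. Together with $1\le\beta\le2$, this yields
$$P^2/6\le W\le F^2+P^2+\tfrac32w^2.\tag{5}$$

**Step 1 (derivatives).** Along (NMO), $\frac d{dt}(v+cx)=-\beta\nabla f(x)+\dot c\,x$. Hence
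$$\dot E=-cw^2-\gamma\|\nabla f\|^2,$$
and, wherever $\dot c\ge0$,
$$\dot V\le-c\langle\nabla f,x\rangle-\gamma\|\nabla f\|^2+\dot c\,\|x\|\,\|v+cx\|.$$

The generator of (NM) gives the same expressions plus second-order jump terms. By smoothness, the moment assumption and $\rho h=\gamma/2$, these terms are at most $\frac\gamma4\|\nabla f\|^2$ for each of $f$ and $\frac12\|v\|^2$. For $\|v+cx\|^2/(2\beta)$, the term is at most $\frac{\beta\gamma}4\|\nabla f\|^2$. They are absorbed by $-\gamma\|\nabla f\|^2$ in both $E$ and $V$.

Let $\mathcal D$ denote either the time derivative or the generator. We always have $\mathcal DE\le0$. Using the radial PL inequality and $c\ge b$, we also get
$$\mathcal DW\le-bQ+\frac{\dot c}{c}P(P+w)\qquad\text{wherever }\dot c\ge0.\tag{6}$$

**Step 2 (one period).** In this step $v_0$ is arbitrary. At time $0$ we have $P\le F$, so $W_0\le4E_0$ by (5). Define
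$$\zeta=\inf\{t\ge0:F^2+w^2\le P^2/36\}.$$

Before $\zeta$, we have $Q\ge P^2/36$. Indeed, $Q\ge P^2$ if $F\ge P$, and $Q\ge F^2+w^2$ otherwise. Since also $w^2\le Q$, it follows that $P(P+w)\le42Q$. Thus (6) gives $\mathcal DW\le-bQ/2$ before $\zeta\wedge S_2$.

On $[S_1,S_2]$ we have $c^2=L_0$, so $F\le P$. Before $\zeta$, (5) then gives $W\le36Q+\frac32Q\le40Q$, and hence $\mathcal DW\le-bW/80$. Therefore
$$\widetilde W_t=e^{b(t-S_1)_+/80}\,W_t,$$
stopped at $\zeta\wedge S_2$, is a nonnegative local supermartingale, and so a supermartingale. The process $E$ is a supermartingale on all of $\mathbb R_+$ for the same reason. For the ODE, both are simply nonincreasing.

If $\zeta\le S_2$, right-continuity and (5) give $E_\zeta\le P_\zeta^2/72\le\widetilde W_\zeta/12$. Otherwise $E_{S_2}\le e^{-5/2}\widetilde W_{S_2}\le\widetilde W_{S_2}/12$. Optional stopping yields
$$\mathbb E[E_{S_3}]\le\mathbb E[E_{\zeta\wedge S_2}]\le W_0/12\le E_0/3.$$

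**Step 3 (conclusion).** Apply Step 2 conditionally on each period, and use $f\le E$, $\mathcal DE\le0$ and $v_0=0$. This proves both bounds. The algorithm makes $S_3/h=2\rho\sqrt L\,S_3$ gradient evaluations per period on average. ∎

**Constant friction.** Let $\varkappa=(\mu_0/L_0)^{1/4}$ and $c=(\mu_0L_0)^{1/4}$. Then $\varkappa P\le F\le P/\varkappa$, so (5) gives $W\le2Q/\varkappa$. By (6), $\dot W\le-b\varkappa W/2$. Since $W_0\le2(1+\varkappa^{-2})f(x_0)$, this recovers the rate (1) of [8], up to a factor $2$, for every $\gamma\in[0,1/\sqrt L]$.

## Appendix B. A Technical Lemma

The following lemma interpolates values and gradients while keeping the gradient in a convex set. Without that constraint, optimizing (7) over $p$ gives the classical $C^{1,1}$ extension condition [1]. The proof uses the double convolution of [11], as in [2, 3].

**Lemma B.1.** *Let $\mathcal C\subset\mathbb R^n$ be compact and convex, and let $M>0$. Let $(z_i,G_i,p_i)_{i\in I}$ be a nonempty family in $\mathbb R^n\times\mathbb R\times\mathcal C$. Suppose that for all $i,j$ there is $p\in\mathcal C$ such that*
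$$\langle p,z_j-z_i\rangle-(G_j-G_i)\ge\frac{\|p-p_i\|^2+\|p-p_j\|^2}{2M}.\tag{7}$$
*Then there is $\Gamma:\mathbb R^n\to\mathbb R$ whose gradient is $M$-Lipschitz and takes values in $\mathcal C$, with $\Gamma(z_i)=G_i$ and $\nabla\Gamma(z_i)=p_i$ for all $i$.*

*Proof.* Let $h_{\mathcal C}$ be the support function of $\mathcal C$. Put $z_i^\pm=z_i\pm p_i/M$ and $G_i^\pm=G_i\pm\|p_i\|^2/(2M)$. Define
$$\Phi(z)=\inf_{i,y}\Big\{G_i^-+h_{\mathcal C}(y-z_i^-)+\tfrac M4\|z-y\|^2\Big\},\qquad\Gamma(z)=\sup_y\Big\{\Phi(y)-\tfrac M2\|z-y\|^2\Big\}.$$
Expanding (7), we obtain for every $y$
$$G_j^+-G_i^-\le\langle p,z_j^+-z_i^-\rangle-\frac{\|p\|^2}M\le h_{\mathcal C}(y-z_i^-)+\tfrac M4\|z_j^+-y\|^2.$$
Thus $\Phi(z_j^+)\ge G_j^+$. Also, for all $y$ and $z$,
$$\Phi(y)\le G_i^-+\tfrac M4\|y-z_i^-\|^2\le G_i^-+\tfrac M2\|y-z\|^2+\tfrac M2\|z-z_i^-\|^2.$$
Together these give
$$G_i^+-\tfrac M2\|z-z_i^+\|^2\le\Gamma(z)\le G_i^-+\tfrac M2\|z-z_i^-\|^2.$$
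Both bounding functions have value $G_i$ and gradient $p_i$ at $z_i$. So $\Gamma$ is finite and interpolates the data.

The function $\Gamma+\frac M2\|\cdot\|^2$ is a supremum of affine functions, hence convex. Likewise $\Phi-\frac M4\|\cdot\|^2$ is concave. Therefore
$$\Gamma(z)-\tfrac M2\|z\|^2=\sup_y\Big\{\Phi(y)-\tfrac M4\|y\|^2-\tfrac M4\|y-2z\|^2\Big\}$$
is concave, as a partial supremum of a jointly concave function. It follows that $\Gamma$ is differentiable with an $M$-Lipschitz gradient.

Finally, subadditivity of $h_{\mathcal C}$ gives $\Phi(z+y)\le\Phi(z)+h_{\mathcal C}(y)$, and $\Gamma$ inherits this inequality. Hence $\langle\nabla\Gamma(z),y\rangle\le h_{\mathcal C}(y)$ for all $y$, that is, $\nabla\Gamma(z)\in\mathcal C$. ∎

## Appendix C. Proof of Proposition 4.1

We construct a motion on a line, bend it around the origin, and then interpolate a function along the resulting curve. The number $\varepsilon$ is taken sufficiently small, and the constants in $O(\cdot)$ do not depend on it.

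Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[0,3]$ and equals $1$ on $[1,2]$. From (2),
$$\dot m=(c+\sqrt\lambda)m-1,\qquad\frac\gamma2\le\frac1{2\sqrt L}\le m\le\frac1{\sqrt\lambda}.\tag{8}$$

### C.1 A Motion on the Line

Consider the system
$$\dot s=w+\gamma D,\qquad\dot w=D-c_tw,\qquad D=(\lambda-w^2)_++B(s),\qquad s_0=w_0=0,\tag{9}$$
where
$$B(s)=\sum_{k\ge0}H_k\,\chi(s-40k-y_k).$$
Call $[40k,40k+40]$ the $k$-th *cell*, and let $t_k$ be the time at which $s$ enters it. We have $w>0$ and $\dot s>0$ for $t>0$.

**Lemma C.1.** *One can choose $y_k\in[5,33]$ and $H_k\in[0,\varepsilon^2q]$ so that every cell is crossed in finite time and the following hold.*

*(i) In cell $k$, $w^2\le\lambda+6H_k$.*

*(ii) Either $D=0$ while $s\in[40k+36,40k+40]$, in which case we call the cell fast, or $H_k=\varepsilon^2q$.*

*(iii) We have*
$$\sum_{k:\,t_k\le T}\frac{H_k+\lambda}q=O\Big(1+\lambda\int_0^T\min\Big\{m_t,\frac1{qm_t}\Big\}dt\Big).$$

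*Proof.* We proceed cell by cell, maintaining $w^2\le\lambda$ at entry. Translate the current cell to $[0,40]$, and write $y$ and $H$ for its parameters.

**Step 1 (basic bounds).** Where $w^2\ge\lambda$, we have $\frac d{dt}w^2\le2B(s)\dot s$. This proves (i). While $B=0$, each of the inequalities $w^2\le\lambda$ and $w^2<\lambda$ persists forward in time, by comparison with $\dot w=\lambda-w^2$.

Introduce the clock $\Theta_t=\lambda\int_0^tm_r\,dr$ and the variable $Z=s+mw$. By (8) and (9),
$$\dot Z=(m+\gamma)D+\sqrt\lambda\,mw\ge\dot\Theta.\tag{10}$$
Since $mw$ is bounded, the cell is crossed in finite time. While $B=0$ and $w^2\le\lambda$, we also have $\dot Z\le4\dot\Theta$ and $0\le Z-s\le1$. Reaching $y$ thus takes at least $(y-1)/4\ge1$ units of clock. In particular, $\Theta_{t_{k+1}}-\Theta_{t_k}\ge1$.

**Step 2 (location of the bump).** Define
$$I_k=\{t:7\le\Theta_t-\Theta_{t_k}\le8\}.$$
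Let $t^*$ maximize $m$ on $I_k$, and put $m^*=m_{t^*}$ and $H^*=(400/m^*)^2\ge\lambda$. If $H^*>\varepsilon^2q$, take $y=5$ and go to Step 3.

Otherwise, provisionally take $H=H^*$. The time of arrival at $y+1$ depends continuously on $y$. For $y=33$, arrival takes at least $8$ units of clock, by Step 1.

For $y=5$, it takes at most $7$. To see this, compare with the motion that has the same entry state and no bump. Scalar comparison shows that the bump can only increase $w_t$. Since $\frac d{dt}(s-\gamma w)=\beta w$, it can only increase $s_t$. Without the bump, (10) gives $s_t\ge\Theta_t-\Theta_{t_k}-1$.

We can therefore choose $y\in[5,33]$ such that $s_{t^*}=y+1$. Throughout the cell,
$$\dot s\le\sqrt{7H^*}+2\gamma H^*\le5\sqrt{H^*}.$$
Hence $B=H^*$ for a duration of at least $m^*/2000$ after $t^*$. Over that duration, $m\ge m^*/2$ because $\dot m\ge-1$. By (10), $Z$ increases by at least
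$$\frac{m^*}2\cdot H^*\cdot\frac{m^*}{2000}=40.$$
Since $Z$ is nondecreasing and $Z_{t^*}\ge6$, at the exit $s=40$ we have $mw\ge6$. Thus the exit speed exceeds $\sqrt\lambda$.

**Step 3 (height of the bump).** Keep $y$ fixed. The exit speed is continuous in $H$, and is at most $\sqrt\lambda$ for $H=0$. Let $H_k$ be the smallest $H\in[0,\varepsilon^2q]$ for which it equals $\sqrt\lambda$. If there is none, let $H_k=\varepsilon^2q$. In both cases $w^2\le\lambda$ at the exit, so the induction continues.

In the first case, persistence of $w^2<\lambda$ forces $w^2\ge\lambda$ on $[36,40]$, where $B=0$. The cell is then fast, which proves (ii).

**Step 4 (summation).** By Step 2, $H_k\le\min\{\varepsilon^2q,H^*\}$. Also $\lambda\le\min\{q,m_t^{-2}\}$. For every $t\in I_k$, it follows that
$$\frac{H_k+\lambda}q=O\Big(\min\Big\{1,\frac1{qm_t^2}\Big\}\Big).$$
Integrate against $d\Theta_t=\lambda m_t\,dt$, which has mass one on $I_k$. By Step 1, the intervals $I_k$ have disjoint interiors. Among those with $t_k\le T$, all but at most the last eight lie in $[0,T]$. Those eight terms contribute $O(1)$, which proves (iii). ∎

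### C.2 Bending the Motion around the Origin

We use a unit-speed curve $u$ on the unit sphere of $\ell^2$, with bounded second and third derivatives, such that for a numerical constant $\alpha_0>0$,
$$\|u(s)-u(s')\|\ge\alpha_0\min\{1,|s-s'|\}.\tag{11}$$
To obtain one, take a smooth $\psi$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\psi(\cdot-j)^2=1$, and parameterize
$$r\mapsto2^{-1/2}\big(\cos r,\ \sin r,\ (\psi(r-j))_{j\in\mathbb Z}\big)$$
by arc length. The original speed is smooth, periodic and positive. The first two coordinates separate parameters at distance at most $2$, and the other coordinates separate the rest. Each bounded arc lies in a finite-dimensional space.

For numbers $\sigma_k\in\{-\varepsilon,0,\varepsilon\}$, to be chosen with $\sigma_k=-\varepsilon$ only in fast cells, put
$$\sigma(\theta)=\varepsilon^3+\sum_k\sigma_k\,\chi(\theta-40k-36),\qquad\ell(\theta)=-\int_0^\theta\sigma,\qquad Y=e^\ell u.$$
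Then $Y^{(j)}=e^\ell(u^{(j)}+O(\varepsilon))$ for $j\le3$. Using the solution of (9), define
$$\theta=s-\gamma w,\qquad v=wY'(\theta),\qquad x=Y(\theta)+\gamma v,\qquad g=-DY'(\theta)-\beta w^2Y''(\theta).$$
Since $\dot\theta=\beta w$, differentiation gives the exact identities
$$\dot x=v-\gamma g,\qquad\dot v=-cv-g,\qquad v_0=0.\tag{12}$$

**The force aims at the origin.** Put $R=D+w^2$. In cell $k$, Lemma C.1 and the assumptions on $\lambda$ and $q$ give
$$\lambda\le R=O(H_k+\lambda)=O(\varepsilon^2q),\qquad\gamma w\le3\varepsilon^5.$$
We have $\langle Y',Y\rangle=-\sigma e^{2\ell}$ and $\langle u'',u\rangle=-1$. Therefore
$$e^{-2\ell}\langle g,x\rangle=D\big(\sigma+O(\varepsilon^5)\big)+\beta w^2\big(1+O(\varepsilon)\big).$$
If $\sigma(\theta)<\varepsilon^3$, then $s\in[40k+36,40k+40]$ for a fast cell $k$, so $D=0$. In all cases,
$$\langle g,x\rangle\ge\tfrac12\varepsilon^3e^{2\ell}R,\qquad\|g\|=O(e^\ell R).\tag{13}$$

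**The value follows the squared radius.** From now on, we use $s$ as the parameter. Since $\dot x=\dot s\,Y'+\gamma\beta w^2Y''$ and $\dot s\ge w$,
$$\frac{dx}{ds}=e^\ell\big(u'(\theta)+O(\varepsilon)\big).\tag{14}$$
The intended value of $f$ along the curve is
$$\varphi_t=\frac q2+\int_0^t\langle g,\dot x\rangle\,dr.$$
Put $G=\frac12\log(2\varphi/q)$ and $\delta=\ell(\theta)-G$, so that $\delta_0=0$. As long as $|\delta|\le1$, (14) and $\langle u',u''\rangle=0$ give
$$\frac{dG}{ds}=-e^{2\delta}\,\frac{D+O(\varepsilon R)}q=O\Big(\frac{H_k+\lambda}q\Big)=O(\varepsilon^2).\tag{15}$$

During cell $k$, the variable $\theta$ crosses the support of the $k$-th bump of $\sigma$, and that of no other. We choose $\sigma_k$ at time $t_k$ as follows.

- If $\delta>0$, take $\sigma_k=\varepsilon$. Then $\ell$ decreases by at least $\varepsilon$ over the cell, so $\delta$ decreases.
- If $\delta\le0$ and the cell is fast, take $\sigma_k=-\varepsilon$. Then $\ell$ increases by at least $\varepsilon-O(\varepsilon^3)$, so $\delta$ increases.
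- If $\delta\le0$ and the cell is not fast, take $\sigma_k=0$. Then $H_k=\varepsilon^2q$, and $G$ decreases by at least $e^{-2}\varepsilon^2-O(\varepsilon^3)$. Since $\ell$ changes by $O(\varepsilon^3)$, again $\delta$ increases.

Within any cell, $\delta$ varies by $O(\varepsilon)$. By induction, $\delta=O(\varepsilon)$ at all times. In particular, $\varphi$ stays positive and (15) always holds. Integrating (15) and applying Lemma C.1 (iii), we obtain
$$\log\frac{\varphi_0}{\varphi_T}=O\Big(1+\lambda\int_0^T\min\Big\{m_t,\frac1{qm_t}\Big\}dt\Big).\tag{16}$$

### C.3 Construction of the Function

Restrict to $t\in[0,T]$, so that all the vectors above lie in some $\mathbb R^d$. In logarithmic polar coordinates, both PL and aiming will follow from a single convex constraint on the gradient. With $\hat x=x/\|x\|$, define two curves in $\mathbb R\times\mathbb R^d$:
$$z=(\log\|x\|,\hat x),\qquad p=(p^0,p^1)=\frac{\|x\|}{2\varphi}\big(\langle g,\hat x\rangle,\ g-\langle g,\hat x\rangle\hat x\big).$$
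Then $dG/ds=\langle p,dz/ds\rangle$.

**Step 1 (properties of the data).** By (13), $p^0\ge\varepsilon^3R/(4q)$ and $\|p\|=O(R/q)=O(\varepsilon^2)$. Hence, for a suitable $A=O(\varepsilon^{-3})$, the curve $p$ stays in the compact convex set
$$\mathcal C=\Big\{(p^0,p^1):\ \frac\lambda{Aq}\le p^0\le1,\quad\|p^1\|\le\min\{1,Ap^0\}\Big\}.$$
By (14), (15) and $\delta=O(\varepsilon)$,
$$z-(G,u(s))\quad\text{and its derivative in }s\text{ are }O(\varepsilon).\tag{17}$$

Next, $\dot s\ge w$, $c\le\sqrt L$ and $|\dot c|\le L$ give
$$\Big|\frac{d(w^2)}{ds}\Big|\le2(D+cw)=O(\sqrt{Lq}),\qquad w^2\Big|\frac{d\beta}{ds}\Big|\le\gamma Lw=O(\sqrt{Lq}).$$
Also $|B'|=O(q)$ and $0\le d\theta/ds\le2$. Thus $e^{-\ell}g$ is $O(\sqrt{Lq})$-Lipschitz in $s$. Since $2\varphi=qe^{2\ell-2\delta}$, the curve $p$ is $O(M_0)$-Lipschitz in $s$, where $M_0=\sqrt{L/q}\ge1$.

**Step 2 (interpolation).** We apply Lemma B.1 to the data $(z,G,p)$ along the curve, together with the *axis data* $\big((r,0),\,r,\,(1,0)\big)$ for $r\in\mathbb R$. Let $\Delta(p)$ denote the left-hand side of (7).

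Take two distinct points $i,j$ of the curve, at parameter distance $r=|s_i-s_j|$. By (11) and (17), the vector
$$\bar p=\Big(1,\frac{\hat x_j-\hat x_i}{\|\hat x_j-\hat x_i\|}\Big)\in\mathcal C$$
is well defined and satisfies $\Delta(\bar p)\ge\frac{\alpha_0}2\min\{1,r\}$. Moreover,
$$\Delta(p_i)=\int_{s_i}^{s_j}\Big\langle p_i-p,\frac{dz}{ds}\Big\rangle ds=O(M_0r^2).$$
For a large numerical constant $C_2$, put
$$\alpha=\min\{1,C_2M_0r\},\qquad\tilde p=(1-\alpha)p_i+\alpha\bar p\in\mathcal C.$$
Since $\Delta$ is affine,
$$\Delta(\tilde p)\ge\frac{\alpha\alpha_0}4\min\{1,r\}\ge\frac{\alpha_0\alpha^2}{4C_2M_0}.$$
On the other hand, $\|\tilde p-p_i\|+\|\tilde p-p_j\|=O(\alpha)$. So (7) holds when $M$ is a large enough numerical multiple of $M_0$.

For one axis point and one point of the curve, the second components of $z$ are at distance one. The analogous vector $\bar p$ gives $\Delta(\bar p)=1+O(\varepsilon)$, and (7) holds again. For two axis points, or for $i=j$, take $p=p_i$.

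Let $\Gamma$ be the function given by Lemma B.1, and define
$$f(x)=\frac q2\exp\big(2\Gamma(\log\|x\|,\hat x)\big),\qquad f(0)=0.$$

**Step 3 (verification).** We have $\Gamma(r,0)=r$, and $\Gamma$ is $1$-Lipschitz in its second argument. Hence $e^{-2}q\|x\|^2\le2f(x)\le e^2q\|x\|^2$.

For $x\ne0$, write $(p^0,p^1)=\nabla\Gamma(\log\|x\|,\hat x)\in\mathcal C$. Then
$$\nabla f(x)=\frac{2f(x)}{\|x\|}\Big(p^0\hat x+p^1-\langle p^1,\hat x\rangle\hat x\Big).\tag{18}$$
The bound $\|p^1\|\le Ap^0$ gives the aiming condition with constant $(1+A^2)^{-1/2}\ge1/(2A)$. The bound $p^0\ge\lambda/(Aq)$ gives
$$\|\nabla f(x)\|^2\ge2f(x)\,\frac{\lambda^2}{e^2A^2q}=2\mu f(x).$$

In (18), the scalar factor is $O(q\|x\|)$ and has gradient $O(q)$. The vector factor is bounded and locally $O(M/\|x\|)$-Lipschitz. Since $\nabla f$ extends continuously by $0$ at the origin, it is globally Lipschitz with constant
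$$O(qM)=O(\sqrt{Lq})=O(\varepsilon^4L).$$
This is at most $L$ for small $\varepsilon$.

Finally, (18) gives $\nabla f(x_t)=g_t$ on $[0,T]$, and $f(x_t)=\varphi_t$ by construction. By (12) and uniqueness, $(x_t,v_t)$ is the solution of (NMO) starting from $x_0=u(0)$. The estimate (3) is then (16). ∎
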